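# NP-hardness of improving the Maurey–Jones–Barron exponent in the extended Ritz method with general finite bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Ritz method minimizes a functional over linear combinations of $n$ elements of a set $G$. In a Hilbert space, an argminimum in the convex hull of a bounded set $G$ can be approximated at the Maurey–Jones–Barron rate $n^{-1/2}$, and for finite $G$ this rate is achieved in polynomial time. It is shown that, unless P = NP, no polynomial-time algorithm achieves a better exponent for all finite $G$. This holds even when the argminimum is given and is promised to be an exact combination of far fewer than $n$ elements. More precisely, let $G$ be a finite subset of the Euclidean unit ball of $\mathbb R^d$ and let $\delta\in(0,1/2)$ be fixed. It is NP-hard to distinguish an average of at most $d^\delta$ elements of $G$ from a vector whose distance from all $n$-term linear combinations is at least $d^{-\delta}n^{-1/2}$ for every $n\le d^{1-\delta}$. The reduction is deterministic and does not use the PCP theorem. The optimal polynomial-time exponents are also determined, assuming P ≠ NP, for best approximation in $\ell_p$ and for regularized learning with general kernels on finite sets.

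## 1 Introduction

The extended Ritz method [21] replaces the minimization of a functional $\Phi$ over a set $M$ with its minimization over $M\cap\operatorname{span}_nG$. Here $\operatorname{span}_nG$ consists of the linear combinations of at most $n$ elements of a "variable basis" $G$. Kůrková and Sanguineti [15] bounded the resulting error by the sum of two terms. The first comes from the theorem of Maurey [20], Jones [13], and Barron [4] (the MJB theorem) and is of order $n^{-1/2}$ for Lipschitz functionals on Hilbert spaces. The second is the tolerance $\varepsilon_n$ within which the nonconvex approximate problem is solved. Their estimates leave open how small $\varepsilon_n$ can be made at an acceptable cost.

This question matters most where the method promises most. If the argminimum is a combination of $k$ basis functions, the approximate problem is exact for all $n\ge k$, and the whole error is $\varepsilon_n$. One might hope for an algorithm that converges much faster than the MJB bound once $n$ exceeds a power of $k$. The standard greedy algorithms do not do so [9], [5], but this says nothing about other algorithms.

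Finding a best $n$-term approximation is NP-hard [18], [8], as is approximating the optimum within certain constant factors [7]. Less is known when many more than $k$ terms are allowed. Extending results on exact representations [2], [1], Foster, Karloff, and Thaler [12] excluded approximate representations with $k\,2^{(\log|G|)^{1-\delta}}$ terms, assuming that NP has no randomized quasi-polynomial algorithms. They reached a factor $|G|^{c}$, for some $c>0$, under a form of the projection games conjecture. Lin, Mirrokni, and Woodruff [16] obtained a lower bound in terms of the restricted condition number, under a small-set expansion hypothesis. These results do not determine the achievable rate in $n$.

In this paper, we determine the exponent of that rate for general finite bases, assuming only P ≠ NP. In $\ell_p$, for rational $p\in(1,\infty)$, it equals
$$\beta_p=\min\{1/2,\;1-1/p\}.$$
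No polynomial-time algorithm achieves an error $\operatorname{poly}(k)\,n^{-\beta}$ with $\beta>\beta_p$ for all convex combinations of $k$ basis functions of norm at most one. The obstruction persists up to $n=d^{1-\delta}$, where $d$ is the dimension of the space, whereas $d+1$ terms give error zero by linear programming. In particular, for bases with rational entries, we obtain hardness within a polynomial factor without the projection games conjecture.

The proof uses signed tables with consistent marginals and recursively reduces the size of their domains. This framework comes from the "super-assignments" of Dinur, Kindler, Raz, and Safra [10], who obtained almost-polynomial factors for the closest vector problem. Polynomial factors for that problem and for binary decoding were announced in [19], using power sums of sparse tables over finite fields. For our purpose, the admissible number of terms must be an arbitrary power of $k$, and the argument must tolerate real errors of nearly the MJB size. Both properties come from a gluing lemma for sparse signed tables (Lemma 3.2), whose stability constant does not depend on the sparsity. We combine it with the expanders of Kalev and Ta-Shma [14]. The comparison of rows with columns and the treatment of linear functionals are adapted from [3] and [17].

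The paper is organized as follows. Section 2 fixes notation and recalls the upper bounds. Section 3 proves the gluing lemma, and Section 4 uses it to encode satisfiability. Section 5 contains the main theorem. Sections 6 and 7 apply it to convex best approximation and to learning from data. Section 8 discusses the scope of the results.

## 2 Preliminaries

By $\ell_p^d$ we denote $\mathbb R^d$ with the norm $\|\cdot\|_p$. The set of convex combinations of at most $n$ elements of $G$ is $\operatorname{conv}_nG$. We write
$$\operatorname{argmin}_\varepsilon(M,\Phi)=\{g\in M:\Phi(g)\le\inf\nolimits_M\Phi+\varepsilon\}.$$
Algorithms receive rational data, with $G$ given as a list. They return an element of $\operatorname{span}_nG$ by listing its coefficients.

The next proposition collects known upper bounds.

**Proposition 2.1.** *Let $p\in(1,\infty)$ be rational, $G$ a finite subset of the unit ball of $\ell_p^d$, and $f\in\operatorname{conv}G$. The following can be computed in polynomial time:*

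*(i) for each $n$, an element $f_n\in\operatorname{conv}_nG$ with $\|f-f_n\|_p\le c_p\,n^{-\beta_p}$, where $c_p$ depends only on $p$ and $c_2=2$;*

*(ii) a representation of $f$ as an element of $\operatorname{conv}_{d+1}G$.*

**Proof.** (i) For $p=2$, choose successively $g_j\in G$ with $\langle\sum_{i<j}(g_i-f),g_j-f\rangle\le0$. Then $\|\sum_{j\le n}(g_j-f)\|_2^2\le4n$, and $f_n$ is the average of the $g_j$. For general $p$, this is the incremental estimate of [11], which allows inexact steps.

(ii) Take a basic feasible solution of the corresponding linear program. ∎

A *table* on a finite set $E$ is a function $\mu:E\to\mathbb R$. Its norm is $\|\mu\|=\sum_e|\mu(e)|$. It is *$L$-sparse* if it has at most $L$ nonzero entries. The *weight* of a subset of $E$ is the sum of $|\mu|$ over that subset.

For a map $\phi$ on $E$, the *marginal* $\phi\mu$ is the table $(\phi\mu)(z)=\sum_{\phi(e)=z}\mu(e)$. Taking a marginal increases neither the norm nor the number of nonzero entries.

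## 3 Sparse tables and derivatives of polynomials

Let $L_0$ and $h$ be positive integers. We always assume that $h$ exceeds a sufficiently large absolute constant. Set
$$\tau=h^{-2},\qquad \kappa=(1-2\tau)^{-1},\qquad B=2\lceil L_0^{1/(h-1)}\rceil,\qquad D=h^{11}B. \tag{3.1}$$
Let $\mathbb F$ be a field of prime order $q\ge D$, and let $S=\{0,\dots,D-1\}\subseteq\mathbb F$. The symbols $\mathrm E_s,\mathrm E_t,\dots$ denote averages over $S$.

For a polynomial $w$ over $\mathbb F$, put
$$J_sw=(w(s),w'(s),\dots,w^{(h-1)}(s)).$$
A *word* is a tuple of at most $h^4$ polynomials of degree less than $h^4$, possibly carrying a label from an arbitrary set. Words considered together have the same length. The map $J_s$ acts on each polynomial and leaves the label unchanged.

Part (i) of the next lemma is a version for tuples of the theorem of [14]. The passage from (i) to (iii) is due to [6]. We include the proof.

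**Lemma 3.1.** *Let $T$ be a set of at most $L_0$ words and $\mu$ an $L_0$-sparse table on words. Then the following hold:*

*(i) $\mathrm E_s|J_sT|\ge(1-\tau)|T|$;*

*(ii) if in each fibre of $J_s$ one point maximizing $|\mu|$ is chosen as its leader, then the weight of all nonleaders, averaged over $s$, is at most $\tau\|\mu\|$;*

*(iii) $\|\mu\|\le\kappa\,\mathrm E_s\|J_s\mu\|$.*

**Proof.** (i) First let $T$ be a nonempty set of single polynomials. For $Q\in\mathbb F[Z_0,\dots,Z_{h-1}]$ of degree less than $B$ in each variable, write $Q[w]=Q(w,w',\dots,w^{(h-1)})$. This polynomial has degree less than $h^5B$. As $B^h>h^5BL_0$, some nonzero $Q$ satisfies $Q[w]=0$ for all $w\in T$. Choose such a $Q$ of least total degree.

The polynomial $Q$ is not constant. Let $Z_j$ be the last variable occurring in it, and let $Q_j=\partial Q/\partial Z_j$. Since $B\le q$, we have $Q_j\ne0$. By minimality, $Q_j[w]\ne0$ for some $w\in T$.

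Let $Q_j[w](s)\ne0$, and suppose that $J_s\tilde w=J_sw$ for another $\tilde w\in T$. Then $e=\tilde w-w$ has at $s$ a zero of some order $a$ with $h\le a<q$. Expanding $Q$ gives
$$0=Q[\tilde w]-Q[w]=\sum_{i\le j}H_i\,e^{(i)},$$
where the $H_i$ are polynomials and $H_j(s)=Q_j[w](s)\ne0$. The term $i=j$ vanishes at $s$ to order exactly $a-j$, and all other terms vanish to higher order. This is impossible. So $J_s$ separates $w$ from the rest of $T$ for all but at most $h^5B$ values of $s$.

For tuples, apply this argument to the set of first components. Then apply it to the second components of the tuples having the selected first component, and so on. We obtain a tuple that is separated from all the others for all but at most $h^9B=\tau D$ values of $s$. Removing it and using induction on $|T|$ proves (i) for unlabelled words. Different labels are treated separately.

(ii) Let $T_\lambda=\{e:|\mu(e)|>\lambda\}$. The weight of the leaders is $\int_0^\infty|J_sT_\lambda|\,d\lambda$, whereas $\|\mu\|=\int_0^\infty|T_\lambda|\,d\lambda$. Now apply (i).

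(iii) The norm $\|J_s\mu\|$ is at least the weight of the leaders minus that of the nonleaders. ∎

Now let $E$ be the space of polynomials $F(X,Y)$ over $\mathbb F$ of degree less than $h^2$ in each variable, so that $\dim E=h^4$. For $s,t\in S$, define *rows*, *columns*, and their intersections by
$$R_sF=(\partial_X^iF(s,Y))_{i<h},\qquad C_tF=(\partial_Y^jF(X,t))_{j<h},\qquad P_{s,t}F=(\partial_X^i\partial_Y^jF(s,t))_{i,j<h}.$$
With the natural ordering of entries,
$$J_tR_s=P_{s,t}=J_sC_t. \tag{3.2}$$

A *view* is a tuple $V$ of one, two, or three of these linear maps. Its range $V(E)$ has dimension at most $3h^3$. A family of tables $x_V$ on the spaces $V(E)$ is *$\eta$-consistent* if
$$\|\pi x_V-x_{V'}\|\le\eta\quad\text{whenever } V'=\pi V \text{ for a linear map }\pi.$$

The marginals of a table on $E$ form a $0$-consistent family. The following lemma is a stable converse for sparse families. It imposes no bound and no sign condition on the entries.

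**Lemma 3.2.** *Let $5L\le L_0$, and let $(x_V)$ be an $\eta$-consistent family of $L$-sparse tables. Then there is a $4L$-sparse table $\mu$ on $E$ such that $\|x_{R_s}-R_s\mu\|\le2h^2\eta$ for every $s\in S$.*

**Proof.** *Step 1: choice of $\mu$.* Start with $\mathcal F=\emptyset$. As long as possible, add to $\mathcal F$ a new $F\in E$ such that
$$C_tF\in\operatorname{supp}x_{C_t}\cup C_t\mathcal F\quad\text{for more than half of all }t.$$
At every stage,
$$\mathrm E_t|\operatorname{supp}x_{C_t}\cup C_t\mathcal F|\le L+|\mathcal F|/2.$$
The map $C_t$ is $J_t$ applied to the coefficients of the powers of $X$. Hence Lemma 3.1(i) shows that $|\mathcal F|$ never reaches $4L$.

For the final set $\mathcal F$, choose $\mu$ supported on $\mathcal F$ so as to minimize
$$\omega=\mathrm E_t\|x_{C_t}-C_t\mu\|.$$
The tables $y_V=x_V-V\mu$ are $5L$-sparse and $\eta$-consistent. Moreover, for all $F\in E$ and $\sigma\in\{-1,1\}$,
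$$\Pr\nolimits_t\big[\sigma\,y_{C_t}(C_tF)>0\big]\le1/2. \tag{3.3}$$
Indeed, an $F$ violating (3.3) would belong to $\mathcal F$, and adding a small positive multiple of $\sigma$ to $\mu(F)$ would decrease $\omega$.

*Step 2: comparison of norms.* By (3.2), the view $(P_{s,t},P_{s',t})$ factors through both $(R_s,R_{s'})$ and $C_t$. Likewise, $(R_s,P_{s',t},P_{s',t'})$ factors through both $(R_s,C_t,C_{t'})$ and $(R_s,R_{s'})$. We apply Lemma 3.1(iii), treating the row as a label in the second case, and obtain
$$\|y_{R_s,R_{s'}}\|\le\kappa(\omega+2\eta),\qquad \|y_{R_s,C_t,C_{t'}}\|\le\kappa\big(\mathrm E_{s'}\|y_{R_s,R_{s'}}\|+2\eta\big). \tag{3.4}$$
Using the view $P_{s,t}$ in the same way gives
$$\|y_{R_s}\|\le\kappa(\omega+2\eta),\qquad \|y_{C_t}\|\le\kappa\big(\mathrm E_s\|y_{R_s}\|+2\eta\big). \tag{3.5}$$

By (3.5), it suffices to prove $\omega\le h^2\eta$. Suppose the contrary, and rescale so that $\omega=1$ and $\eta<\tau$. In the rest of the proof, the constants in $O(\cdot)$ are absolute.

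Consistency gives
$$\|y_{C_t}\|-\eta\le\|y_{C_t,C_{t'}}\|\le\|y_{R_s,C_t,C_{t'}}\|+\eta.$$
Together with (3.4) and (3.5), this shows that each of the four tables
$$y_{R_s},\qquad y_{C_t},\qquad y_{C_t,C_{t'}},\qquad y_{R_s,C_t,C_{t'}}$$
has norm at most $1+O(\tau)$ and average norm at least $1-O(\tau)$.

*Step 3: absence of cancellation.* For a table $y$ and a sign $\sigma$, put $\hat y(e,\sigma)=\max\{\sigma y(e),0\}$. Marginals of $\hat y$ are taken with $\sigma$ unchanged. We have $\pi\hat y\ge\widehat{\pi y}$ pointwise, and the difference has norm $\|y\|-\|\pi y\|$. Also, $y\mapsto\hat y$ preserves distances. So for $V'=\pi V$,
$$\|\pi\hat y_V-\hat y_{V'}\|\le\|y_V\|-\|y_{V'}\|+2\eta.$$
By Step 2, it follows that
$$\mathrm E_{s,t,t'}\|\pi\hat y_V-\hat y_{V'}\|=O(\tau) \tag{3.6}$$
for the projections of $(R_s,C_t,C_{t'})$ onto $R_s$ and onto $(C_t,C_{t'})$, and for those of $(C_t,C_{t'})$ onto $C_t$ and onto $C_{t'}$.

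*Step 4: one column determines a polynomial.* Let $\rho_{s,t'}(a)$ be the leader of the fibre $J_{t'}^{-1}(a)$ for the table $y_{R_s}$. Call $s$ *bad* for a pair of columns $(z,z')$ at $(t,t')$ if
$$J_sz\ne J_t\,\rho_{s,t'}(J_sz').$$
If $(r,z,z')$ lies in the range of $(R_s,C_t,C_{t'})$ and $r$ is the leader of its $J_{t'}$-fibre, then $s$ is not bad for $(z,z')$, by (3.2).

By Lemma 3.1(ii) and (3.6), the triples whose row is not a leader have average weight $O(\tau)$. By (3.6) again, the pairs for which $s$ is bad have weight $O(\tau)$ in $y_{C_t,C_{t'}}$, on average over $s,t,t'$. Choose the $h$ points $s_1,\dots,s_h\in S$ for which this weight, averaged over $t,t'$, is smallest. The pairs for which some $s_j$ is bad then have average weight $O(h\tau)=O(1/h)$.

By Hermite interpolation, for each $(t',z')$ there is a unique $F=F_{t',z'}\in E$ with
$$R_{s_j}F=\rho_{s_j,t'}(J_{s_j}z'),\qquad j=1,\dots,h.$$
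If no $s_j$ is bad for $(z,z')$, then $J_{s_j}z=J_{s_j}C_tF$ for all $j$. As the degrees are less than $h^2$, this forces $z=C_tF$. Therefore
$$\mathrm E_{t,t'}\sum_{z',\sigma}\hat y_{C_t,C_{t'}}(C_tF_{t',z'},z',\sigma)\ge1-O(1/h).$$

Delete the terms for which $\hat y_{C_t}(C_tF_{t',z'},\sigma)=0$. By (3.6), this costs $O(\tau)$. Bound each remaining term by the marginal of $\hat y_{C_t,C_{t'}}$ at $(z',\sigma)$, and replace this marginal by $\hat y_{C_{t'}}(z',\sigma)$, again at cost $O(\tau)$. We obtain
$$1-O(1/h)\le\mathrm E_{t'}\sum_{z',\sigma}\hat y_{C_{t'}}(z',\sigma)\,\Pr\nolimits_t\big[\sigma\,y_{C_t}(C_tF_{t',z'})>0\big].$$
By (3.3), the right-hand side is at most $\omega/2=1/2$. For large $h$, this is a contradiction. ∎

## 4 Systems of marginal constraints

A *system* over $\mathbb F$ consists of the following objects:

- *nodes*, which are finite-dimensional $\mathbb F$-spaces $E_1,\dots,E_k$;
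- *links* $(i,j,\phi,\psi)$, where $\phi$ and $\psi$ are linear maps from $E_i$ and $E_j$ to a common target space;
- *exclusions* $(i,\phi,Z)$, where $\phi:E_i\to\mathbb F$ is linear and $Z\subseteq\mathbb F$.

Its *size* is the total number of these objects. Its *width* is the largest dimension of a node or a target space. The system is *solvable* if there are points $e_i\in E_i$ with $\phi e_i=\psi e_j$ for all links and $\phi e_i\notin Z$ for all exclusions.

Let $\mu=(\mu_i)$ be a family of tables on the nodes. Its *mass* is $\sum_e\mu_1(e)$. Its *defect* is the largest of the numbers $\|\phi\mu_i-\psi\mu_j\|$, over all links, and of the weights of $\phi^{-1}(Z)$ in $\mu_i$, over all exclusions. For $\Lambda\ge1$, the system is *$(L,\Lambda)$-sound* if every family of $L$-sparse tables satisfies
$$|\operatorname{mass}\mu|\le\Lambda\operatorname{defect}\mu.$$

Lemma 3.2 allows us to reduce the width while losing only a constant factor in the sparsity.

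**Lemma 4.1.** *With the parameters (3.1), let a system of width at most $h^4$ and size $N$ be given. In time polynomial in $N$ and $q$, one can construct a system of width at most $3h^3$ and size at most $D^{15}N$ such that the following hold:*

*(i) if the given system is solvable, so is the new one;*

*(ii) if $8L\le L_0$ and the given system is $(4L,\Lambda)$-sound, then the new one is $(L,h^3\Lambda)$-sound.*

**Proof.** Add coordinates that all the maps ignore, so that each node has dimension $h^4$. This preserves solvability. It also preserves soundness, because summing over the added coordinates keeps the mass and does not increase the defect. Identify each node with the space $E$ of Section 3.

*Nodes.* Replace each node by the spaces $V(E)$, one for each view $V$. Link them by $(\pi,\mathrm{id})$ whenever $V'=\pi V$. The new first node is the view $R_0$ of the old first node.

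*Auxiliary nodes.* Let $\chi$ be a tuple of at most $h+1$ linear functionals on an old node, and write $F=\sum_bF_b(X)Y^b$. There are polynomials $\lambda_{ab}$ of degree less than $h^2$ such that $\chi_a(F)$ is the coefficient of $X^{h^2-1}$ in
$$(W_\chi F)_a=\sum_b\lambda_{ab}(X)F_b(X).$$
Thus $\chi$ factors through $W_\chi$, and $\dim W_\chi(E)\le2h^2(h+1)\le3h^3$. By the Leibniz rule, $J_sW_\chi=\pi_sR_s$ for a linear map $\pi_s$. To *install* $\chi$ means to add the node $W_\chi(E)$ and, for each $s$, to link it to the view $R_s$ by $(J_s,\pi_s)$.

*Links.* For an old link $(i,j,\phi,\psi)$, embed its target linearly in the polynomials of degree less than $h^4$. For each $s$, install $J_s\phi$ at node $i$ and $J_s\psi$ at node $j$. Link the two installed nodes by the coefficient maps that recover $J_s\phi$ and $J_s\psi$.

*Exclusions.* For an old exclusion $(i,\phi,Z)$, let $\iota$ identify $E$ linearly with the polynomials of degree less than $h^4$. For each $s$, install $(\phi,J_s\iota)$ at node $i$. On the installed node, exclude the values in $Z$ of the coefficient that recovers $\phi$.

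Each old node has at most $D^7$ views, so the bounds on size and width hold. All the maps are found by linear algebra. Applying the maps $V$ and $W_\chi$ to a solution proves (i).

To prove (ii), let $x$ be a family of $L$-sparse tables on the new system, with defect $\eta$. Lemma 3.2 gives a $4L$-sparse table $\mu_i$ on each old node. For $\chi$ installed at node $i$, Lemma 3.1(iii) yields
$$\|x_{W_\chi}-W_\chi\mu_i\|\le\kappa\,\mathrm E_s\|J_sx_{W_\chi}-\pi_sR_s\mu_i\|\le\kappa(\eta+2h^2\eta)\le3h^2\eta. \tag{4.1}$$

For an old link, the table $\phi\mu_i-\psi\mu_j$ is $8L$-sparse. By Lemma 3.1(iii) and (4.1),
$$\|\phi\mu_i-\psi\mu_j\|\le\kappa\,\mathrm E_s\|J_s\phi\mu_i-J_s\psi\mu_j\|\le\kappa(\eta+6h^2\eta)\le7h^2\eta.$$

For an old exclusion, let $\nu$ be the restriction of $\mu_i$ to $\phi^{-1}(Z)$, and let $\chi_s=(\phi,J_s\iota)$. Then $W_{\chi_s}\nu$ is the restriction of $W_{\chi_s}\mu_i$ to the new excluded set. Hence
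$$\|\nu\|\le\kappa\,\mathrm E_s\|\chi_s\nu\|\le\kappa\,\mathrm E_s\|W_{\chi_s}\nu\|\le\kappa(\eta+3h^2\eta)\le7h^2\eta.$$

So $\mu$ has defect at most $7h^2\eta$. The masses of $x$ and $\mu$ differ by at most $2h^2\eta$. It follows that
$$|\operatorname{mass}x|\le7h^2\Lambda\eta+2h^2\eta\le h^3\Lambda\eta.\qquad∎$$

Iteration gives constant width, with a size that is an arbitrarily small power of the admissible sparsity.

**Theorem 4.2.** *For every $\theta\in(0,1)$, there are integers $A$ and $u_0$ with the following property. Given a 3-CNF formula in a sufficiently large number $v$ of variables, put $L=v^A$. One can construct in polynomial time a system of width at most $u_0$ and size at most $L^\theta$, over a field of prime order at most $2L$, which is*

*(i) solvable if the formula is satisfiable;*

*(ii) $(L,L^\theta)$-sound otherwise.*

**Proof.** Choose a prime $q\in(L,2L]$, and start with the single node $\mathbb F^v$. For each coordinate, exclude the values other than $0$ and $1$. For each clause, the sum of its literals is an affine function on $\mathbb F^v$, and we exclude its zero set. After repeated clauses are removed, the size is at most $v^4$.

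If the formula is satisfiable, this system is solvable. Otherwise every point is excluded, so the system is $(L',v^4)$-sound for every $L'$.

Put $u_1=v$. While $u_j>u_0$, apply Lemma 4.1 with $h_j=\lceil u_j^{1/4}\rceil$ and $L_0=L^2$, and set $u_{j+1}=3h_j^3$. Let $j_*$ be the number of steps. For large $u_0$, we have $u_{j+1}\le u_j^{4/5}\le u_j/16$. Consequently, with $j$ ranging from $1$ to $j_*$,
$$4^{j_*}\le\prod_jh_j\le\prod_ju_j\le v^5,\qquad \sum_j\frac1{h_j-1}\le4u_0^{-1/4}.$$

The parameter $D_j$ at step $j$ is at most $h_j^{12}L^{2/(h_j-1)}$. So the final size is at most
$$v^4\prod_jD_j^{15}\le v^{904}L^{120u_0^{-1/4}}.$$
This is at most $L^\theta$ if $A\ge1808/\theta$ and $u_0^{1/4}\ge240/\theta$.

These choices also give $D_j\le q$ and $8\cdot4^{j_*}L\le L_0$, so the hypotheses of Lemma 4.1 hold at every step. Solvability is preserved. In the unsatisfiable case, we start with $L'=4^{j_*}L$ and end with sparsity $L$ and a constant at most $v^4\prod_jh_j^3\le v^{19}\le L^\theta$. ∎

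## 5 Hardness of variable-basis approximation

Since the width is now constant, all points of all nodes can be listed in polynomial time. They will index the basis functions.

**Theorem 5.1.** *Let $p\ge1$ be rational and $\delta\in(0,1/2)$. There are a constant $b$ and a deterministic polynomial-time algorithm with the following property. From a 3-CNF formula in a sufficiently large number $v$ of variables, the algorithm constructs integers $d\ge v$ and $k\le d^\delta$, a vector $f\in\mathbb Q^d$, and a set $G$ of at most $d^b$ rational vectors in the unit ball of $\ell_p^d$, such that the following hold:*

*(i) if the formula is satisfiable, then $f$ is the average of $k$ not necessarily distinct elements of $G$;*

*(ii) otherwise, for every positive integer $n\le d^{1-\delta}$,*
$$\inf_{g\in\operatorname{span}_nG}\|f-g\|_p\ \ge\ d^{-\delta}\,n^{-\beta_p}.$$

**Proof.** Apply Theorem 4.2 with $\theta=\delta/10$. Let $N\le L^\theta$ be the size of the system and $k\le N$ its number of nodes.

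Let $\mathcal A$ be the linear map that sends a family of tables $\mu$ to the vector listing

- its mass;
- all entries of $\phi\mu_i-\psi\mu_j$, for each link;
- all entries of $\mu_i$ on $\phi^{-1}(Z)$, for each exclusion.

The coordinates of this vector form a set $I$ with $|I|\le L^{u_0+1}$. Let $a_0\in\mathbb R^I$ be the unit vector of the mass coordinate. For $e\in E_i$, let $a_{i,e}$ be the image under $\mathcal A$ of the family whose only nonzero entry is $\mu_i(e)=1$. Then $\|a_{i,e}\|_1\le3N$, and $a_{i,e}$ has at most $2N$ nonzero entries besides the mass.

A solution $(e_i)$ of the system gives
$$a_0=\sum_{i=1}^ka_{i,e_i}. \tag{5.1}$$
If the formula is unsatisfiable, every family of $L$-sparse tables satisfies
$$\|a_0-\mathcal A\mu\|_1\ge|1-\operatorname{mass}\mu|+\operatorname{defect}\mu\ge L^{-\theta}. \tag{5.2}$$

Next we reduce the dimension, using Lemma 3.1 with new parameters. Take $L_0=L$ and a sufficiently large constant $h$ with $h-1\ge1/\theta$ and $h^3\ge u_0+1$. Define $D$ by (3.1), and use a field of prime order $q'\in[D,2D]$. As $(q')^h\ge L$, the set $I$ can be identified with a set of polynomials of degree less than $h^4$ over this field.

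Let $d$ be the least power of two with $d\ge D(q')^h$. With constants depending only on $\delta$,
$$D=O(L^\theta),\qquad L\le d=O(L^{1+2\theta}).$$
Define $\mathcal J:\mathbb R^I\to\mathbb R^d$ by $\mathcal Jr=D^{-1}(J_sr)_{s\in S}$, padded with zeros. Then $\|\mathcal Jr\|_1\le\|r\|_1$ for all $r$, and $\|\mathcal Jr\|_1\ge\|r\|_1/2$ for $L$-sparse $r$. The number of nonzero entries grows by a factor of at most $D$.

For $p\le2$, set
$$G=\Big\{\frac{\mathcal Ja_{i,e}}{3N}:1\le i\le k,\ e\in E_i\Big\},\qquad f=\frac{\mathcal Ja_0}{3Nk}.$$
Then $|G|\le d^{u_0+1}$ and $k\le d^\delta$. The set $G$ lies in the unit ball of $\ell_1^d$, and hence in that of $\ell_p^d$. Statement (i) follows from (5.1).

For (ii), let $n\le d^{1-\delta}$ and $g\in\operatorname{span}_nG$. For large $v$, we have $3Nn\le L$. We can write
$$f-g=\frac{\mathcal J(a_0-\mathcal A\mu)}{3Nk},$$
where $\mu$ has at most $n$ nonzero entries in total. The vector $a_0-\mathcal A\mu$ is $3Nn$-sparse. So (5.2) gives $\|f-g\|_1\ge L^{-3\theta}/6$, and $f-g$ has at most $3NDn$ nonzero entries. By Hölder's inequality, for large $v$,
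$$\|f-g\|_p\ge\tfrac16L^{-3\theta}(3NDn)^{-(1-1/p)}\ge2d^{-\delta}n^{-\beta_p}. \tag{5.3}$$

For $p>2$, let $U$ be the $d\times d$ Walsh–Hadamard matrix with entries $\pm1$. For all $z\in\mathbb R^d$,
$$d^{1/p}\|z\|_2\le\|Uz\|_p\le d^{1/p}\|z\|_1.$$
Multiply $f$ and $G$ by $U/\lceil d^{1/p}\rceil$. The new basis lies in the unit ball of $\ell_p^d$, and (i) is unaffected. Statement (ii) follows from (5.3) with $p=2$. ∎

No restriction is placed on the coefficients in (ii). Neither the exponent $\beta_p$ nor the range of $n$ can be substantially improved unless P = NP. Indeed, in case (i) Proposition 2.1 efficiently produces the error $c_pn^{-\beta_p}$ for every $n$, and the error zero for $n=d+1$.

## 6 Application to convex best approximation problems

Let $e_f(g)=\|f-g\|_p$, and let $M$ be either $\ell_p^d$ or its unit ball. If $G$ lies in the unit ball and $f\in\operatorname{conv}G$, then $(M,e_f)$ is a Tychonov well-posed convex problem with argminimum $f$. Its functional has Lipschitz constant one, and $M$ has zero in its interior. Thus the hypotheses of the estimates in [15] hold with constants independent of $d$.

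**Theorem 6.1.** *Let $p\in(1,\infty)$ be rational, and fix $a>0$ and $\sigma\in(0,1)$. Consider inputs consisting of a finite subset $G$ of the unit ball of $\ell_p^d$, an integer $k$, and a vector $f$ promised to lie in $\operatorname{conv}_kG$. Then the following hold:*

*(i) given $n$, an element of $\operatorname{argmin}_{\varepsilon_n}(M\cap\operatorname{span}_nG,e_f)$ with $\varepsilon_n=c_pn^{-\beta_p}$ can be found in polynomial time;*

*(ii) unless P = NP, no polynomial-time algorithm does the same for all such inputs with $\varepsilon_n=ak^an^{-\beta_p-\sigma}$;*

*(iii) unless P = NP, no polynomial-time algorithm, given also $\varepsilon>0$, always finds $g$ with $e_f(g)\le\varepsilon$ using at most*
$$ak^a\max\{d,\varepsilon^{-1/\beta_p}\}^{1-\sigma}$$
*elements of $G$.*

**Proof.** Statement (i) follows from Proposition 2.1(i), because $\operatorname{conv}G\subseteq M$ and $e_f\ge0$.

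For (ii) and (iii), we run the supposed algorithm, within its time bound, on the instance from Theorem 5.1 with a small $\delta$. We may assume that $v$ is large, by adding unused variables.

(ii) Take $n=\lfloor d^{1-\delta}\rfloor\ge k$. If $(a+1)\delta<\sigma(1-\delta)$, then for large $d$
$$ak^an^{-\beta_p-\sigma}\le\tfrac12d^{-\delta}n^{-\beta_p}.$$
For a satisfiable formula, the approximate problem has infimum zero, so the output has error at most the right-hand side. For an unsatisfiable formula, every $n$-term combination has at least twice this error. Counting the terms of the output and evaluating its error approximately decides satisfiability.

(iii) Take a rational $\varepsilon$ between $\frac14d^{-\beta_p-\delta}$ and $\frac12d^{-\beta_p-\delta}$. The permitted number of terms is
$$O\big(d^{\,a\delta+(1+\delta/\beta_p)(1-\sigma)}\big),$$
which is at most $d^{1-\delta}$ for small $\delta$ and large $d$. The same test applies. ∎

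For $p=2$, Proposition 2.1 gives accuracy $\varepsilon$ with $O(\min\{d,\varepsilon^{-2}\})$ terms. By (iii), unless P = NP, neither exponent can be lowered, even at the price of an arbitrary polynomial in $k$. Taking $\delta=1/3$ in Theorem 5.1 also shows that the least number of terms is NP-hard to approximate within $|G|^{c}$, for an absolute constant $c>0$.

## 7 Application to learning from data

Let $\Omega$ be a finite set and $K$ a positive semidefinite kernel on it, given as a rational matrix, with $K(x,x)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $G_K=\{K(x,\cdot):x\in\Omega\}$. For data $(x_j,y_j)\in\Omega\times[-1,1]$, $j=1,\dots,m$, and for $\gamma>0$, the regularized empirical error is
$$\mathcal E_{\gamma,K}(g)=\frac1m\sum_{j=1}^m(g(x_j)-y_j)^2+\gamma\|g\|_K^2.$$
Its argminimum $g^o$ is characterized by
$$\gamma g^o=\frac1m\sum_{j=1}^m(y_j-g^o(x_j))K(x_j,\cdot). \tag{7.1}$$
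Expanding the functional at $g^o$ gives
$$\gamma\|g-g^o\|_K^2\le\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o)\le(1+\gamma)\|g-g^o\|_K^2. \tag{7.2}$$

Formula (7.1) uses $m$ kernel units. The approximate Representer Theorem of [15] estimates the loss incurred by using only $n$. The next theorem determines the exponent of this loss for efficient algorithms.

**Theorem 7.1.** *Fix a rational $\gamma>0$, and let $a>0$ and $\sigma\in(0,1)$. For kernels and data as above, given as input, the following hold:*

*(i) given $n$, one can find in polynomial time $g_n\in\operatorname{span}_nG_K$ with*
$$\mathcal E_{\gamma,K}(g_n)-\mathcal E_{\gamma,K}(g^o)\le\frac{4(1+\gamma)}{\gamma^2n};$$

*(ii) unless P = NP, no polynomial-time algorithm always achieves the bound $ak^an^{-1-\sigma}$ instead, even when it is given $k$ and promised that $g^o\in\operatorname{span}_kG_K$;*

*(iii) under the same promise, unless P = NP, no polynomial-time algorithm always represents $g^o$ exactly with at most $ak^am^{1-\sigma}$ units.*

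**Proof.** (i) Since $\mathcal E_{\gamma,K}(g^o)\le\mathcal E_{\gamma,K}(0)\le1$, the mean absolute residual is at most one. So (7.1) gives $\gamma g^o\in\operatorname{conv}(G_K\cup-G_K)$. The Hilbert space algorithm of Proposition 2.1 needs only inner products, and it yields $\|g_n-g^o\|_K\le2/(\gamma\sqrt n)$. Now apply (7.2).

(ii) and (iii) Take $G$ and $f$ from Theorem 5.1 with $p=2$. If linear programming shows that $f\notin\operatorname{conv}G$, the formula is unsatisfiable. Otherwise, compute a convex combination $f=\sum_i\lambda_ig_i$ with at most $d+1$ terms, all with $\lambda_i>0$.

Set $\Omega=G$ and $K(x,x')=\langle x,x'\rangle$. Then $\mathcal H_K$ is identified with $\operatorname{span}G$ under the Euclidean norm, and $G_K$ with $G$. Put
$$m_i=\lceil(d+1)\lambda_i\rceil,\qquad m=\sum_im_i\in[d+1,2d+2],\qquad w=\frac{d+1}{(1+\gamma)m}\,f.$$
As data, take $m_i$ copies of the point $g_i$, each with the output
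$$\langle w,g_i\rangle+\frac{\gamma}{1+\gamma}\cdot\frac{(d+1)\lambda_i}{m_i}.$$
These outputs lie in $[-1,1]$, and $w$ satisfies (7.1). Hence $g^o=w$.

If the formula is satisfiable, then $g^o\in\operatorname{span}_kG_K$. Otherwise, (7.2) and Theorem 5.1 give, for $n\le d^{1-\delta}$ and all $g\in\operatorname{span}_nG_K$,
$$\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o)\ge\frac{\gamma}{4(1+\gamma)^2}\cdot\frac{d^{-2\delta}}{n}.$$
Take $n=\lfloor d^{1-\delta}\rfloor$. For small $\delta$ and large $d$, this lower bound exceeds $ak^an^{-1-\sigma}$, and also $ak^am^{1-\sigma}\le n$. Either algorithm would therefore decide satisfiability. ∎

## 8 Discussion

The MJB bound is a worst-case estimate of what $n$ basis functions can represent. Assuming P ≠ NP, Theorem 5.1 shows that for general finite bases its exponent also limits what can be found in polynomial time. This is so even for problems on which the extended Ritz method has no approximation error. The difficulty lies entirely in the selection of the basis functions: the argminimum is known, and for $p=2$ the functional $e_f^2$ is a quadratic with condition number one.

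The bases in Theorem 5.1 are constructed for the purpose. The theorem does not exclude faster algorithms for particular families, such as Gaussian units or perceptrons, or under incoherence assumptions. It shows that a better exponent must rely on some such additional structure.

The results determine exponents and not constants. We have not shown that the factor $d^{-\delta}$ in Theorem 5.1 can be replaced by a constant. Also, the exponent $b$ in the bound $|G|\le d^b$ grows as $\delta$ decreases, so the case of bases whose size is nearly linear in $d$ is not covered.
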